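# Sharp Consistency and Exact Risk of Pseudo-Bayesian Classified Mixed Model Prediction

Claude

*Autonomous unpublished manuscript*

Pseudo-Bayesian classified mixed model prediction matches new observations to one of $m$ training classes and then predicts their mixed effect. The matching has been proved consistent when the new sample grows faster than $m^4$ and every training class faster than $m^8$. We give conditions that are both necessary and sufficient, for arbitrary class sizes, true class probabilities and working probabilities. In the basic case both exponents become 2. We also find the probability of mismatch up to a factor $1+o(1)$, with estimated parameters, below, at and above this threshold, and we determine which working models attain the Bayes error. Finally, we obtain the mean squared prediction error to the same accuracy. For network-type priors the classified predictor is optimal only in a sharply delimited range of sample sizes, whereas an averaged predictor can remain optimal even when matching is impossible.

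*Key Words.* Asymptotic optimality, Bayes error, classified mixed model prediction, consistency, matching, pseudo-prior, random effects, sharp threshold

## 1 Introduction

Classified mixed model prediction (CMMP; Jiang *et al.* 2018) borrows strength for a new subject from the training class that the subject most resembles. Ma and Jiang (2023a), hereafter MJ, brought network information into this comparison through a working distribution for the class index. They called the resulting rule maximum pseudo-posterior matching (MPPM).

Let $m$ be the number of training classes, $k_*$ the smallest class size and $k_{\rm n}$ the size of the new sample. Theorem 4 of MJ proves MPPM consistent when, among other conditions, $m^{2d}=O(k_*)$, $m^d=o(k_{\rm n})$ and $m^d(\hat\beta-\beta)\to0$ in probability, for some $d>4$. The last condition excludes models with an unknown intercept, which cannot be estimated faster than $m^{-1/2}$. MJ also prove forms of asymptotic optimality for matching (Theorem 4) and prediction (Theorem 8, with sample sizes above $m^{14}$). These compare risks after a normalization that makes their difference vanish. They determine neither the size of a risk nor its ratio to the best possible risk.

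Later work carried the pseudo-prior to generalized linear mixed models (Ma and Jiang 2023b) and CMMP to extrapolation (Rao, Li and Jiang 2024). We know of none that weakens the conditions above. The closest results lie outside the CMMP literature. Zheng, Achanta and Benjamini (2018) gave an exact formula for classification accuracy with exchangeable, equally likely classes and independently trained scores. We borrow their device of conditioning on the true class so that its competitors become independent. For recovering a uniform permutation of $m$ noisy points on a line, Schwengber and Oliveira (2024), following Kunisky and Niles-Weed (2022), showed that the optimal error fraction has order $1\wedge ms$ at noise level $s$. Fan, Wee and Yang (2026) obtained Poisson limits at the critical scale. Thus the scale $ms$ is familiar in symmetric problems. Those results do not cover unequal classes, nonuniform and misspecified priors, or parameters estimated from all classes jointly.

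We work with the nested-error regression model of MJ:
$$y_{ij}=x_{ij}'\beta+\alpha_i+\epsilon_{ij}\quad(i\le m,\ j\le k_i),\qquad y_{{\rm n}j}=x_{{\rm n}j}'\beta+\alpha_\gamma+\epsilon_{{\rm n}j}\quad(j\le k_{\rm n}).\tag{1}$$
The $\alpha_i$ are $N(0,\sigma^2)$, the errors are $N(0,\tau^2)$, and ${\rm P}(\gamma=i)=p_i$ for $1\le i\le m$. All of these variables are independent. The parameters $\beta$, $\sigma^2>0$, $\tau^2>0$ are fixed. The number $m\ge2$, the sample sizes, the nonrandom covariates and $p$ vary along a sequence.

The working model $\pi$ is a second distribution on $\{1,\dots,m\}$, with $\pi_i>0$ whenever $p_i>0$. Classes with $\pi_j=0$ are never selected and are ignored. The network model of MJ, with the subject's community labeled 1, is
$$\pi_1=\rho,\qquad \pi_j=(1-\rho)/(m-1),\quad j\ne1.\tag{2}$$

Let $\hat\beta,\hat\sigma^2,\hat\tau^2$ be computed from the training data. With bars denoting class means, put
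$$\hat\lambda=\frac{\hat\tau^2}{\hat\sigma^2},\qquad \hat b_j=\frac{k_j}{k_j+\hat\lambda},\qquad \hat z_j=\bar y_j-\bar x_j'\hat\beta,\qquad \hat s_j^2=\hat\tau^2\Big(\frac1{k_{\rm n}}+\frac{\hat b_j}{k_j}\Big),$$
and define $\hat z_{\rm n}$ likewise. At the true parameters, the likelihood depends on $\gamma=j$ only through the conditional law of $\hat z_{\rm n}$ given the training data, which is $N(\hat b_j\hat z_j,\hat s_j^2)$. The pseudo-posterior is therefore
$$\hat q_j\propto\pi_j\hat s_j^{-1}\exp(-\hat D_j^2/2),\qquad \hat D_j=(\hat z_{\rm n}-\hat b_j\hat z_j)/\hat s_j,\tag{3}$$
and the MPPM is its mode $\hat\gamma_\pi$. For the mixed effect $\theta=x_0'\beta+\alpha_\gamma$, we consider
$$\hat\theta_\pi=x_0'\hat\beta+\hat b_{\hat\gamma_\pi}\hat z_{\hat\gamma_\pi},\qquad \tilde\theta_\pi=x_0'\hat\beta+\sum_j\hat q_j\frac{k_j\hat z_j+k_{\rm n}\hat z_{\rm n}}{k_j+k_{\rm n}+\hat\lambda}.\tag{4}$$
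The first is the classified mixed effect predictor (CMEP) of MJ. The second applies the standard idea of Bayesian model averaging (e.g., Hoeting *et al.* 1999).

Write $R(\pi)={\rm P}(\hat\gamma_\pi\ne\gamma)$, and let $V(\cdot)$ denote mean squared prediction error (MSPE). Let $R^*$ and $V^*$ be the smallest risks of any procedure that knows $p,\beta,\sigma^2,\tau^2$. They are attained by the posterior mode $\gamma^*$ and the posterior mean $\theta^*$, that is, by $\hat\gamma_p$ and $\tilde\theta_p$ at the true parameters. We call a procedure *efficient* if the ratio of its risk to this minimum tends to one.

Throughout, ${\rm P}_i$ and ${\rm E}_i$ are conditional on $\gamma=i$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ is bounded away from zero and infinity. The letters $c,C$ denote positive constants that may change from line to line.

Section 2 treats matching and Section 3 treats prediction. Section 4 discusses the scope of the results. The longer proofs follow the references, as Supplementary Material.

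## 2 Consistency and efficiency of MPPM

The resolution at which class $j$ can be compared with the new data is
$$s_j=\tau(k_j^{-1}+k_{\rm n}^{-1})^{1/2}.$$
Let $s=\max_js_j$, and define
$$\ell_{ij}=\log\frac{\pi_j/s_j}{\pi_i/s_i},\qquad L_i(t)=2\sum_{j\ne i}s_j(t+2\ell_{ij})_+^{1/2}.\tag{5}$$
Roughly, if the true class $i$ has squared standardized residual $t$, then class $j$ defeats it when $\alpha_j$ falls in a certain interval. The sum $L_i(t)$ is the total length of these intervals.

### 2.1 Necessary and sufficient conditions for consistency

In this subsection $m$ may be bounded or not. Let $\zeta=\max_j|(\bar x_{\rm n}-\bar x_j)'(\hat\beta-\beta)|/s_j$. An intercept cancels from this expression.

*A1.* $k_*\wedge k_{\rm n}\to\infty$ and $\bar x_{\rm n}'(\hat\beta-\beta)=O_{\rm P}(1)$. With probability tending to one, $\hat\sigma^2$ and $\hat\tau^2$ lie in a fixed compact subset of $(0,\infty)$.

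*A2.* $\zeta=O_{\rm P}(1)$.

**Theorem 1 (characterization of consistency).** Under A1 and A2 the following hold.

(I) $R(\pi)\to0$ if and only if $L_\gamma(t)\to0$ in probability for every $t>0$.

(II) A consistent class matcher exists, that is, $R^*\to0$, if and only if there are sets $\mathcal A\subset\{1,\dots,m\}$ with
$$p(\mathcal A)\to1,\qquad \sum_{j\in\mathcal A}s_j\to0.\tag{6}$$

(III) Suppose that $p$ and $\pi$ are mutually contiguous, meaning that $p(\mathcal A)\to0$ and $\pi(\mathcal A)\to0$ are equivalent for every sequence of sets. Then MPPM is consistent whenever any class matcher is.

**Example 1.** Take $k_j=k$, $m\to\infty$ and $p_j\propto j^{-a}$. For $0\le a<1$, (6) holds exactly when $m^2=o(k\wedge k_{\rm n})$. For $a>1$, it holds however fast $m$ grows.

The next result concerns consistency for all true distributions at once.

**Theorem 2 (uniform consistency).** Assume A1, $\min_j\pi_j>0$, and $\zeta\sum_js_j\to0$ in probability. Then $\max_i{\rm P}_i(\hat\gamma_\pi\ne i)\to0$ provided that
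$$\Lambda=\sum_js_j\big(1+\max_i\ell_{ij}\big)^{1/2}\to0.\tag{7}$$
Under A1, A2 and $\min_j\pi_j>0$, condition (7) is necessary and sufficient.

To compare with MJ, suppose as they do that $k_{\rm n}=O(k_*)$ and that the covariate means are bounded. Put $B_{\max}=\max_{i,j}\log(\pi_j/\pi_i)$. Besides A1, Theorem 2 then needs only
$$m^2(1+B_{\max})=o(k_{\rm n}),\qquad m\max_j|(\bar x_{\rm n}-\bar x_j)'(\hat\beta-\beta)|\xrightarrow{\rm P}0.$$
Both follow from the hypotheses of their Theorem 1 or Theorem 4, so those consistency results are special cases. By Example 1, no method can lower the exponent 2.

### 2.2 The probability of mismatch

For exact risks we specify the design and the estimators. Let $N=\sum_ik_i$.

*A3.* $s=O(\min_js_j)$. This holds if $k_{\rm n}=O(k_*)$, or if the $k_j$ are of the same order.

*A4.* The covariates have the form $x=(1,u')'$, and the means $\bar u_j,\bar u_{\rm n}$ are bounded. The smallest eigenvalue of $S_w=\sum_{i,j}(u_{ij}-\bar u_i)(u_{ij}-\bar u_i)'$ is at least $cN$.

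*A5.* Either the true parameters are used, or the following holds. The ratio $\hat\lambda$ is any statistic of the training data with values in a fixed compact subset of $(0,\infty)$. The estimator $\hat\beta$ minimizes
$$Q(\beta)=\sum_{i,j}\{y_{ij}-\bar y_i-(x_{ij}-\bar x_i)'\beta\}^2+\hat\lambda\sum_i\hat b_i(\bar y_i-\bar x_i'\beta)^2,$$
and $\hat\tau^2$ equals $Q(\hat\beta)/N$ or $Q(\hat\beta)/(N-\dim\beta)$.

*A6.* $B=\max_j\log\{1/(p_j\wedge\pi_j)\}$ satisfies $B^2=o(m\wedge k_*\wedge k_{\rm n})$.

Since $Q$ is the generalized least squares criterion, A5 covers maximum likelihood and restricted maximum likelihood with the variance ratio confined to a compact interval. Section S.2 shows that A3–A5 imply A1 and A2 when $k_*\wedge k_{\rm n}\to\infty$.

Because $B\ge\log m$, A6 forces $m\to\infty$. If all prior probabilities exceed a fixed power of $1/m$, its only other requirement is $\log^2m=o(k_*\wedge k_{\rm n})$. Thus $m$ may exceed every power of the class sizes.

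Let $g$ be the $N(0,\sigma^2)$ density. For independent $\alpha\sim N(0,\sigma^2)$ and $U\sim N(0,1)$, define
$$\Psi_i(\pi)=1-{\rm E}\exp\{-g(\alpha)L_i(U^2)\}.$$

**Theorem 3 (exact probability of mismatch).** Under A3–A6,
$$\max_{i\le m}\left|\frac{{\rm P}_i(\hat\gamma_\pi\ne i)}{\Psi_i(\pi)}-1\right|\to0.$$
Consequently $R(\pi)\sim\sum_ip_i\Psi_i(\pi)$ and $R^*\sim\sum_ip_i\Psi_i(p)$.

The error is relative, so the theorem is informative even for classes that are almost never mismatched.

### 2.3 Efficiency

By Theorem 3, MPPM is efficient exactly when the two sums in its conclusion are asymptotically equal. For a broad family of priors this criterion takes a simple form.

Say that $(p,\pi)$ is of *network type* if there are a constant $c>0$ and a possibly empty set $F$ of favored classes such that
$$p_j,\pi_j\ge c\quad(j\in F),\qquad c\le mp_j,\ m\pi_j\le1/c\quad(j\notin F).$$
Let $p^\circ,\pi^\circ$ be the two distributions conditioned on $F^c$, and let $\|\cdot\|$ be the $\ell_1$ norm.

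**Theorem 4 (efficiency of MPPM).** Assume A3–A6.

(I) If $\max_j|\log(\pi_j/p_j)|\to0$, then MPPM is efficient.

(II) If $(p,\pi)$ is of network type, then $R(\pi)\asymp R^*\asymp1\wedge ms$. Moreover, MPPM is efficient if and only if
$$\|p^\circ-\pi^\circ\|\wedge(ms)^{-1}\to0.\tag{8}$$

So the weights given to the favored classes do not matter. When $ms=O(1)$, which includes the sample sizes considered by MJ, the relative weights of the other classes must be asymptotically correct.

**Example 2.** Let $\pi$ and $p$ have the form (2), with fixed constants $\rho,\rho_0\in(0,1)$ respectively. Then $p^\circ=\pi^\circ$, so MPPM is efficient for every tuning constant $\rho$. Suppose also that the class sizes are equal. For $i\ne1$, the term $j=1$ in (5) changes $\Psi_i$ by $O(s\sqrt{\log m})$, and Section S.4 shows that $\Psi_1=o(1\wedge ms)$. Hence
$$R(\pi)\sim R^*\sim(1-\rho_0)\big\{1-{\rm E}\,e^{-2ms\,g(\alpha)|U|}\big\}.$$
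When $ms\to0$, this is asymptotic to $(1-\rho_0)\,2{\rm E}g(\alpha)\,{\rm E}|U|\,ms$, or about $0.45(1-\rho_0)ms/\sigma$. When $ms\to\infty$, it tends to $1-\rho_0$, the error of using the network alone.

## 3 Efficiency of $\hat\theta_\pi$ and $\tilde\theta_\pi$

The lower bound in Theorem 8 of MJ is the lower limit of a quantity that is at most $b_Ns^2$, where $b_N=o(m^{(2h-1)/4})$ and $s^2=O(m^{-h})$ for some $h>1$. That bound is zero, so it leaves the optimal MSPE undetermined. To determine it we add one assumption.

*A7.* $k_{\rm n}\vee\max_jk_j=O(k_*)$, and $x_0=(1,u_0')'$ is bounded.

### 3.1 Efficiency of the averaged predictor

**Theorem 5 (efficient prediction).** Under A3–A7, $V(\tilde\theta_\pi)\sim V^*$ in each of the following cases:

(i) $\max_j|\log(\pi_j/p_j)|\to0$;

(ii) $(p,\pi)$ is of network type, $\max_{j\notin F}|\log(\pi_j^\circ/p_j^\circ)|\to0$, and $\log^3m=o(k_{\rm n})$.

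The comparison is with all predictors, classified or not, and consistent matching need not be possible. Case (ii) covers the priors of Example 2 for every $\rho$.

### 3.2 Exact MSPE

Let $\phi$ be the standard normal density, $\psi_1(x)=1_{(x\ge0)}$ and $\psi_2(x)=e^x/(1+e^x)$. For $l=1,2$, define
$$H_l(\ell)=\iint(u-v)^2\,\psi_l^2\Big(\frac{u^2-v^2}2+\ell\Big)\phi(u)\,du\,dv,\qquad \mathcal H_l(\pi)=\frac{\tau^3{\rm E}g(\alpha)}{k_{\rm n}^{3/2}}\sum_i\sum_{j\ne i}p_iH_l\Big(\log\frac{\pi_j}{\pi_i}\Big).$$

**Theorem 6 (exact MSPE).** Assume A3–A7 and $m^2B^3=o(k_{\rm n})$. Then
$$V(\hat\theta_\pi)\sim\sum_i\frac{p_i\tau^2}{k_i}+\mathcal H_1(\pi),\qquad V(\tilde\theta_\pi)\sim\sum_i\frac{p_i\tau^2}{k_i+k_{\rm n}}+\mathcal H_2(\pi).$$
The second formula with $\pi=p$ also gives $V^*$.

In each formula the first term is the risk when the class is known. The second is the cost of confusing classes.

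**Corollary 1.** Assume A3–A5, A7, $m\to\infty$ and $m^2\log^3m=o(k_{\rm n})$, and let $(p,\pi)$ be of network type. Then
$$V^*\asymp k_*^{-1}+mk_{\rm n}^{-3/2}.$$
The CMEP is efficient if and only if both $k_{\rm n}=o(k_*)$ and $mk_*=o(k_{\rm n}^{3/2})$. The second condition alone makes $\tilde\theta_\pi$ efficient.

*Proof:* Here $B\sim\log m$, so Theorem 6 applies. The functions $H_l$ are positive, nondecreasing and at most $C(1+\ell_+)^{3/2}$. Hence $\mathcal H_l(\pi)$ and $\mathcal H_l(p)$ have order $mk_{\rm n}^{-3/2}$. This proves the first and last assertions.

Fix a pair $i,j$, and put $f_1=p_i\phi(u)$ and $f_2=p_j\phi(v)$. Since $\psi_l(-x)=1-\psi_l(x)$ for $x\ne0$,
$$p_iH_l(\ell)+p_jH_l(-\ell)=\iint(u-v)^2\{f_1\psi_l^2+f_2(1-\psi_l)^2\}\,du\,dv.$$
For $l=1$ the expression in braces is at least $f_1\wedge f_2$, whatever $\ell$ is. For $l=2$ and $\ell=\log(p_j/p_i)$ it equals $f_1f_2/(f_1+f_2)$. The difference is at least $(f_1\wedge f_2)^2/(f_1+f_2)$, which contributes at least $c/m$ when $i,j\notin F$. Summing over pairs gives $\mathcal H_1(\pi)-\mathcal H_2(p)\asymp mk_{\rm n}^{-3/2}$.

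The first terms in Theorem 6 differ by a positive quantity of order $k_{\rm n}/k_*^2$. The CMEP is therefore efficient exactly when
$$k_{\rm n}k_*^{-2}+mk_{\rm n}^{-3/2}=o(k_*^{-1}+mk_{\rm n}^{-3/2}),$$
which is equivalent to the two stated conditions. $\square$

For instance, $k_{\rm n}=m^{20}$ and $k_j=m^{40}$ meet the sample-size requirements of Theorem 8 of MJ. At these sizes the CMEP is inefficient even with the correct working model.

## 4 Conclusion and discussion

Consistent matching is possible exactly when the true class lies, with high probability, in a set of classes whose resolutions $s_j$ have a vanishing sum. MPPM reaches this limit under a contiguity condition on the working model. Efficiency asks more of the working model, but the network model (2) supplies it when the truth has the same form. For prediction, averaging over the pseudo-posterior and pooling the new observations removes a loss that the CMEP can incur.

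Theorem 2 contains the matching consistency results of MJ. The exact results use assumptions that MJ do not make. Condition A4 excludes covariates, other than the intercept, that are constant within classes. Condition A6 excludes extremely small prior probabilities, and A7 requires comparable training classes. Theorem 5 gives sufficient conditions only. We have not treated the unmatched case or nonnormal responses.

## References

[1] Fan, Z., Wee, T. L. H. and Yang, K. Y. (2026), Bayesian inference of planted matchings: Local posterior approximation and infinite-volume limit, *arXiv*: 2603.08542.

[2] Hoeting, J. A., Madigan, D., Raftery, A. E. and Volinsky, C. T. (1999), Bayesian model averaging: A tutorial, *Statist. Sci.* 14, 382–417.

[3] Jiang, J., Rao, J. S., Fan, J. and Nguyen, T. (2018), Classified mixed model prediction, *J. Amer. Statist. Assoc.* 113, 269–279.

[4] Kunisky, D. and Niles-Weed, J. (2022), Strong recovery of geometric planted matchings, *Proc. ACM-SIAM Symp. Discrete Algorithms*; *arXiv*: 2107.05567.

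[5] Ma, H. and Jiang, J. (2023a), Pseudo-Bayesian classified mixed model prediction, *J. Amer. Statist. Assoc.* 118, 1747–1759.

[6] Ma, H. and Jiang, J. (2023b), Classified generalized linear mixed model prediction incorporating pseudo-prior information, *Canad. J. Statist.* 51.

[7] Rao, J. S., Li, M. and Jiang, J. (2024), Classified mixed model projections, *J. Amer. Statist. Assoc.* 119, 1805–1819.

[8] Schwengber, L. R. and Oliveira, R. I. (2024), Geometric planted matchings beyond the Gaussian model, *arXiv*: 2403.17469.

[9] Zheng, C., Achanta, R. and Benjamini, Y. (2018), Extrapolating expected accuracies for large multi-class problems, *J. Mach. Learn. Res.* 19; *arXiv*: 1712.09713.

## Supplementary Material

We work under ${\rm P}_i$ unless stated otherwise. Constants and $o(1)$ terms are uniform in $i$ and $j$, and inequalities are asserted far enough along the sequence. We write ${\rm E}[\,\cdot\,;A]$ for expectation restricted to the event $A$.

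Put
$$z_j=\alpha_j+\bar\epsilon_j,\qquad z_{\rm n}=\alpha_i+\bar\epsilon_{\rm n},\qquad D_j=(z_{\rm n}-z_j)/s_j.$$
Then $U=D_i$ is standard normal and independent of $\alpha_i$. Let $\mathcal F=\sigma(\alpha_i,\bar\epsilon_i,\bar\epsilon_{\rm n})$, and let $g_j$ be the $N(0,\sigma^2+\tau^2/k_j)$ density. Given $\mathcal F$, the $D_j$ with $j\ne i$ are independent, with densities
$$v\mapsto s_jg_j(z_{\rm n}-s_jv)\le Cs_j.\tag{S1}$$

Since $\hat z_{\rm n}-\hat b_j\hat z_j=\hat b_j(\hat z_{\rm n}-\hat z_j)+(1-\hat b_j)\hat z_{\rm n}$, we have $\hat D_j=c_jD_j+e_j$, where
$$c_j=\hat b_js_j/\hat s_j,\qquad e_j=\{(1-\hat b_j)\hat z_{\rm n}-\hat b_j(\bar x_{\rm n}-\bar x_j)'(\hat\beta-\beta)\}/\hat s_j.$$
Let $\Delta_1=\max_j\{|\log c_j|+|\log(\hat s_j/s_j)|\}$ and $\Delta_2=\max_j|e_j|$. When $\hat\lambda$ and $\hat\tau^2$ lie in a fixed compact subset of $(0,\infty)$, we have $1-\hat b_j\le Cs_j^2$, and so
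$$\Delta_1\le|\log(\hat\tau^2/\tau^2)|+Cs^2,\qquad \Delta_2\le C(s|\hat z_{\rm n}|+\zeta).\tag{S2}$$
The log odds of class $j$ against the true class are
$$T_j=\log(\hat q_j/\hat q_i)=\tfrac12(\hat D_i^2-\hat D_j^2)+\ell_{ij}+O(\Delta_1).\tag{S3}$$

### S.1 Proofs of Theorems 1 and 2

Let $\Omega_0$ be the event in A1. On it, $\Delta_1\le C$.

*Sufficiency in Theorem 1(I).* For $M\ge1$ let $\Omega_M=\Omega_0\cap\{|U|+\Delta_2\le M\}$. On this event, $T_j\ge0$ implies $\hat D_j^2\le C_1M^2+2\ell_{ij}$, and hence
$$|D_j|\le C\{(C_1+1)M^2+2\ell_{ij}\}_+^{1/2}.$$
By (S1) and a union bound,
$${\rm P}_i(\hat\gamma_\pi\ne i)\le{\rm P}_i(\Omega_M^c)+\min\{1,CL_i(CM^2)\},\tag{S4}$$
with $C$ independent of $M$. Under A1 and A2, (S2) shows that $\Delta_2$ is bounded in probability. Average (S4) over $i$, take the upper limit, and let $M\to\infty$.

*Necessity in Theorem 1(I).* Fix $t,\eta>0$. It suffices to bound ${\rm P}_i(\hat\gamma_\pi\ne i)$ away from zero, uniformly over the $i$ with $L_i(t)\ge\eta$.

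Choose a constant $\kappa>0$ such that $2\kappa^2c_j^2\le1$ on $\Omega_0$, and let $d_j=\kappa(t+2\ell_{ij})_+^{1/2}$. For real $u$, define the training-data event
$$E_u=\{|z_i+s_iu-z_j|<s_jd_j\text{ for some }j\ne i\}.$$
Suppose that $|s_iu|\le1$. Given $z_i\in[-1,1]$, the inequalities defining $E_u$ are independent, and the $j$th has probability at least $c(1\wedge s_jd_j)$. Since $\sum_{j\ne i}s_jd_j\ge\kappa\eta/2$, we get ${\rm P}(E_u)\ge c_0>0$, with $c_0$ independent of $u$.

Choose $M\ge1$ so that the training-data event
$$E'=\Omega_0\cap\{\zeta+|z_i|+|\bar x_{\rm n}'(\hat\beta-\beta)|\le M\}$$
has probability at least $1-c_0/2$. Note that $z_{\rm n}=z_i+s_iU$. On $E'\cap E_U\cap\{|s_iU|\le1\}$ we therefore have $\Delta_2\le CM$, and $|D_j|<d_j$ for some $j\ne i$. For that $j$,
$$\hat D_j^2\le t+2\ell_{ij}+CM^2,\qquad\text{so}\qquad 2T_j\ge cU^2-t-CM^2.$$
This is positive for $U\in[u_0,u_0+1]$, if $u_0$ is a large constant.

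Given the training data, $U$ is normal with mean $O(s|z_i|)$ and variance $1+O(s^2)$. On $E'$, its conditional density is thus at least $\phi/2$ on $[u_0,u_0+1]$. Hence
$${\rm P}_i(\hat\gamma_\pi\ne i)\ge\frac12\int_{u_0}^{u_0+1}\phi(u){\rm P}(E'\cap E_u)\,du\ge\frac{c_0}4\int_{u_0}^{u_0+1}\phi(u)\,du.$$

*Theorem 1(II).* The true parameters satisfy A1 and A2. Suppose (6) holds, and take $\pi_j\propto s_j1_{(j\in\mathcal A)}$. Then $L_i(t)\le2\sqrt t\sum_{j\in\mathcal A}s_j$ for $i\in\mathcal A$. Part (I), applied with $p$ conditioned on $\mathcal A$, gives a consistent matcher.

Conversely, let $R^*\to0$, and compute $L_i$ with $\pi=p$. By (I), there is a sequence $\eta\to0$ such that $\mathcal A=\{i:p_i>0,\ L_i(1)\le\eta\}$ has $p(\mathcal A)\to1$. Let $i$ minimize $p_i/s_i$ over $\mathcal A$. Then $\ell_{ij}\ge0$ for $j\in\mathcal A$, so $\sum_{j\in\mathcal A}s_j\le s+\eta/2\to0$.

*Theorem 1(III).* By contiguity, (6) also holds with $\pi$ in place of $p$. If $\pi$ were the true distribution, its Bayes rule would therefore be consistent. By (I), $L_\gamma(t)\to0$ in $\pi$-probability. Contiguity transfers this to $p$-probability, and (I) applies again.

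*Theorem 2.* We have $L_i(CM^2)\le C(M\sum_js_j+\Lambda)$. In (S4), take $M=\eta/\sum_js_j$ for a fixed $\eta>0$. Then $M\to\infty$ and $\zeta=o_{\rm P}(M)$, so $\max_i{\rm P}_i(\Omega_M^c)\to0$. Letting $\eta\downarrow0$ proves sufficiency. Under A2, (7) itself implies the condition on $\zeta$.

For necessity, let $p$ be a point mass at the minimizer $i$ of $\pi_i/s_i$. Then $L_i(1)\ge2(\Lambda-s_i)$, and Theorem 1(I) gives $\Lambda\to0$. $\square$

### S.2 Three lemmas

**Lemma S1.** If $h\ge0$ is nondecreasing on the real line and $0\le x\le1$, then ${\rm E}h(U^2+x)\le e^{C\sqrt x}\,{\rm E}h(U^2)$, with $C$ universal.

*Proof:* The hazard rate of $U^2$ at $t>0$ is at most $C(1+t^{-1/2})$. Hence ${\rm P}(U^2>t-x)\le e^{C\sqrt x}{\rm P}(U^2>t)$ for every real $t$. Integrate over the level sets of $h$, which are half-lines. $\square$

From now on assume A3–A6, and put $\delta=s+m^{-1/2}$, so that $B\delta\to0$.

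**Lemma S2.** There is a variable $\chi\ge0$, independent of all the $\alpha_j$, $\bar\epsilon_j$ and $\bar\epsilon_{\rm n}$, whose square is chi-square with $\dim u$ degrees of freedom. There is also an event $\Omega$, with ${\rm P}_i(\Omega^c)\le Ce^{-c/s}$, on which
$$\Delta_1\le C\delta,\qquad \Delta_2\le C(s^{1/2}+\chi m^{-1/2}).$$
These bounds hold for both the estimated and the true parameters.

*Proof:* Let $\chi=|S_w^{-1/2}\sum_{j,l}(u_{jl}-\bar u_j)\epsilon_{jl}|/\tau$. It depends only on the within-class deviations of the errors, which gives the independence. Put $Z^2=m^{-1}\sum_jz_j^2$. Jensen's inequality gives ${\rm E}e^{cZ^2}\le C$.

Write $\beta=(\beta_0,\beta_1')'$, and let $\tilde u$ be the mean of the $\bar u_j$ with weights $\hat b_j$. Eliminating the intercept from the normal equations gives
$$(S_w+S_b)(\hat\beta_1-\beta_1)=\sum_{j,l}(u_{jl}-\bar u_j)\epsilon_{jl}+\hat\lambda\sum_j\hat b_j(\bar u_j-\tilde u)z_j,$$
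where $S_b$ is positive semidefinite. The operator norm of $(S_w+S_b)^{-1}S_w^{1/2}$ is at most $CN^{-1/2}$, and $c\le\hat b_j\le1$. Hence
$$|\hat\beta_1-\beta_1|\le C\{\chi(mk_*)^{-1/2}+Z/k_*\},\qquad |\hat\beta_0-\beta_0|\le C(Z+|\hat\beta_1-\beta_1|).\tag{S5}$$
By A3 and $1/k_*\le Cs^2$, it follows that
$$\zeta\le C(\chi m^{-1/2}+sZ),\qquad |\hat z_{\rm n}|\le|z_{\rm n}|+C(Z+\chi m^{-1/2}).$$

Next, $Q(\hat\beta)$ is at least the within-class residual sum of squares, which is $\tau^2$ times a chi-square variable with $N-m-\dim u$ degrees of freedom. It is at most $Q(\beta)$, which is bounded by $CmZ^2$ plus $\tau^2$ times a chi-square variable with $N-m$ degrees of freedom. Nothing so far uses A6, and these bounds give A1 and A2 whenever $s\to0$.

A chi-square variable with $\nu$ degrees of freedom differs from $\nu$ by more than $\nu\delta$ with probability at most $2e^{-\nu\delta^2/8}$. Here $N\delta^2\ge N/m\ge c/s^2$. Thus, for a large constant $C$, the event
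$$\Omega=\{Z+|z_{\rm n}|\le s^{-1/2},\ |\hat\tau^2/\tau^2-1|\le C\delta\}$$
has the stated probability. The bounds follow from (S2). $\square$

Choose any sequence $K$ with $B=o(K)$ and $K\delta\to0$. Since $m\le e^B$, factors $m$, $K^C$ and $e^{CB}$ can be absorbed into $e^{-cK}$ by reducing $c$. Add $\chi$ to $\mathcal F$, which leaves (S1) unchanged, and define
$$X=1+\chi+|\alpha_i|+\frac{|\bar\epsilon_i|+|\bar\epsilon_{\rm n}|}{s_i},\qquad G=\Omega\cap\{X^2\le K\},\qquad T_j^0=\frac{U^2-D_j^2}2+\ell_{ij}.$$
Then $X$ is $\mathcal F$-measurable, $|U|\le X$, ${\rm E}_ie^{cX^2}\le C$, and $|\ell_{ij}|\le CB$.

On $\Omega$, Lemma S2 gives $\hat D_i^2\le CX^2$ and $\hat D_j^2\ge D_j^2/2-CX^2$. So, for a constant $C_0\ge1$,
$$T_j\le C_0(X^2+B)-D_j^2/4\quad\text{on }\Omega.\tag{S6}$$
The same bound holds everywhere for $T_j^0$. One constant serves for both priors and both choices of parameters. The set of nearby classes is
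$$J=\{j\ne i:D_j^2\le16C_0K\}.$$

**Lemma S3.**

(a) There is a deterministic $\delta'\to0$, with $\delta'>0$, such that on $G$ we have $|T_j-T_j^0|\le\delta'$ for $j\in J$. Also $\sum_{j\notin J\cup\{i\}}e^{T_j}=o(1)$ on $G$.

(b) On $\{X^2\le K\}$, the density (S1) equals $\{1+o(1)\}s_jg(\alpha_i)$, uniformly for $v^2\le16C_0K$.

(c) For any random weights $0\le\omega_j\le1\wedge e^{T_j}$,
$$\sum_{j\ne i}{\rm E}_i\big[\omega_j(X^2+D_j^2);\ G^c\cup\{j\notin J\}\big]\le Cse^{-cK}.$$

Both $\omega_j=\hat q_j$ and $\omega_j=1_{(\hat\gamma_\pi=j)}$ qualify in (c).

*Proof:* (a) On $G$, for $j\in J\cup\{i\}$, Lemma S2 gives $|\hat D_j^2-D_j^2|\le C(\delta K+\sqrt{sK})\to0$. Now use (S3). For the other $j$, (S6) gives $T_j\le-D_j^2/8\le-2K$.

(b) Here $|\alpha_i|\le\sqrt K$ and $z_{\rm n}-s_jv=\alpha_i+O(s\sqrt K)$, while $g_j$ has variance $\sigma^2+O(s^2)$. The logarithm of the ratio of the two expressions is therefore $O(sK)=o(1)$.

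(c) We split the event into three parts.

- On $\Omega^c$, use ${\rm E}_i(X^2+D_j^2)^2\le Cs^{-4}$ and the Cauchy–Schwarz inequality. Each term is at most $Cs^{-2}e^{-c/s}$, and $K=o(1/s)$.
- On $\Omega\cap\{X^2>K\}$, (S1) and (S6) bound the conditional expectation given $\mathcal F$ by
$$Cs\int(1\wedge e^{2C_0X^2-v^2/4})(X^2+v^2)\,dv\le CsX^3.$$
Moreover ${\rm E}_i[X^3;X^2>K]\le Ce^{-cK}$.
- On $G\cap\{j\notin J\}$, the bound is $Cs\int_{v^2>16C_0K}e^{-v^2/8}(K+v^2)\,dv\le Cse^{-cK}$.

Summing over $j$ completes the proof. $\square$

### S.3 Proof of Theorem 3

For $|x|\le1$, let
$$\mathcal E_x=\{D_j^2\le U^2+x+2\ell_{ij}\text{ for some }j\ne i\},\qquad \Gamma(t)=1-e^{-g(\alpha_i)L_i(t)}.$$
On $\{X^2\le K\}$, any $j$ that satisfies the inequality belongs to $J$. By Lemma S3(a),
$$\mathcal E_{-3\delta'}\cap G\subset\{\hat\gamma_\pi\ne i\}\cap G\subset\mathcal E_{3\delta'}.\tag{S7}$$
Lemma S3(c) gives ${\rm P}_i(\hat\gamma_\pi\ne i,\,G^c)\le Cse^{-cK}$. The same bound holds for ${\rm P}_i(\Omega^c)$.

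Condition on $\mathcal F$, with $X^2\le K$. The inequalities defining $\mathcal E_x$ are independent. By Lemma S3(b), their probabilities are
$$\{1+o(1)\}\,2s_jg(\alpha_i)(U^2+x+2\ell_{ij})_+^{1/2}=O(s\sqrt K)=o(1).$$
Consequently
$${\rm P}_i(\mathcal E_x\mid\mathcal F)=1-e^{-\{1+o(1)\}g(\alpha_i)L_i(U^2+x)}=\{1+o(1)\}\Gamma(U^2+x),\tag{S8}$$
where the last step uses the concavity of $1-e^{-t}$. On $\{X^2>K\}$ we have $\Gamma(U^2+x)\le CmsX$. Therefore
$${\rm P}_i(\mathcal E_x\cap G)=\{1+o(1)\}{\rm E}_i\Gamma(U^2+x)+O(se^{-cK}).$$
Lemma S1, applied conditionally on $\alpha_i$, shows that ${\rm E}_i\Gamma(U^2\pm3\delta')\sim\Psi_i(\pi)$.

It remains to check that the additive error is negligible. Keep one term $j$ in $L_i$, and restrict to $|\alpha_i|\le1$ and $U^2\ge1+2|\ell_{ij}|$. This gives
$$\Psi_i(\pi)\ge cse^{-CB}.\tag{S9}$$
Hence $se^{-cK}=o\{\Psi_i(\pi)\}$, and (S7) proves the first assertion. Average over $i$ to get $R(\pi)$. Take $\pi=p$ and the true parameters to get $R^*$. $\square$

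### S.4 Proof of Theorem 4

In (I), the $\ell_{ij}$ for the two priors differ by $o(1)$ uniformly. Lemma S1 gives $\Psi_i(\pi)\sim\Psi_i(p)$, and Theorem 3 applies.

For (II), Theorem 3 allows us to use the true parameters. Put $\mu=1\wedge ms$. Note that $|F|=O(1)$, that $B\sim\log m$, and that $p(F^c)$ and $\pi(F^c)$ are bounded away from zero.

*Orders of the risks.* The following holds for either prior. If $i\notin F$, then $L_i(t)\le Cms\sqrt{1+t}$ for $t\ge0$, and $L_i(t)\ge cms$ for $t\ge C$. So $\Psi_i\asymp\mu$. If $i\in F$, then $\ell_{ij}\le C$ for $j\in F$, and $\ell_{ij}\le C-\log m$ otherwise. So
$$\Psi_i\le Cs+C\mu\,{\rm E}[\,|U|;\,U^2>\log m]=o(\mu).$$
Thus $R(\pi)\asymp R^*\asymp\mu$. By passing to subsequences, it is enough to treat three cases.

*Case 1: $\|p^\circ-\pi^\circ\|\to0$.* Let $v_i(\pi)={\rm P}_i(\hat\gamma_\pi\ne i)$. As $\hat\gamma_\pi$ is the Bayes rule for $\pi$, we have $\sum_i\pi_iv_i(\pi)\le\sum_i\pi_iv_i(p)$. Removing the terms in $F$ gives
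$$\sum_{i\notin F}\pi_i^\circ\{v_i(\pi)-v_i(p)\}\le o(\mu).$$
All the $v_i$ are $O(\mu)$, so $\pi^\circ$ may be replaced by $p^\circ$. Hence $R(\pi)\le R^*+o(\mu)$.

*Case 2: $ms\to\infty$.* For all but $o(m)$ indices $i$, at least $m/\sqrt{ms}$ other classes have $\ell_{ij}\ge0$. For these $i$, $L_i(t)\ge c\sqrt{mst}$, so $\Psi_i\to1$. Both risks are therefore $p(F^c)+o(1)$.

*Case 3: $ms=O(1)$ and $\|p^\circ-\pi^\circ\|\ge c$.* The ratios $\pi_j^\circ/p_j^\circ$ are bounded. Under $p^\circ$ they have mean one and mean absolute deviation at least $c$. So there are a constant $\eta\in(0,1/3)$ and disjoint sets $I_-,I_+\subset F^c$, each of size at least $\eta m$, such that
$$\ell_{ij}(\pi)\ge\ell_{ij}(p)+4\eta,\qquad i\in I_-,\ j\in I_+.$$
Fix $i\in I_-$ and a large constant $u_0$. Condition on $\mathcal F$, with $|\alpha_i|\le1$, $U\in[u_0,u_0+1]$ and $X^2\le K$. These restrictions have probability at least $c$. For $j\in I_+$, consider the event that

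- $T_j^0\in[-3\eta,-2\eta]$ under the prior $p$, and
- $T_l^0\le-1$ under both priors, for every $l\ne i,j$.

The first requirement has conditional probability at least $cs$, by Lemma S3(b). In the second, the individual failure probabilities are $O(s\sqrt B)=o(1)$ and have sum $O(ms)=O(1)$. By independence, the event has conditional probability at least $cs$. The events for different $j$ are disjoint. Their union therefore has probability at least $cms$, also after intersection with $G$.

Let $q$ be the true posterior. On this union, Lemma S3(a) gives $\gamma^*=i$, $\hat\gamma_\pi=j$ and $q_j\le e^{-\eta}q_i$. So the disjoint data events $\mathcal D_i=\{\gamma^*=i,\ q_{\hat\gamma_\pi}\le e^{-\eta}q_i\}$ satisfy ${\rm P}_i(\mathcal D_i)\ge cms$ for $i\in I_-$. Since ${\rm E}[q_i;\mathcal D_i]=p_i{\rm P}_i(\mathcal D_i)$,
$$R(\pi)-R^*={\rm E}(q_{\gamma^*}-q_{\hat\gamma_\pi})\ge(1-e^{-\eta})\sum_{i\in I_-}p_i{\rm P}_i(\mathcal D_i)\ge cms.$$
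Thus MPPM is not efficient. $\square$

### S.5 Proofs of Theorems 5 and 6

*A common decomposition.* Both predictors in (4) have the form $\sum_j\omega_j\hat\theta_{(j)}$, where
$$\hat\theta_{(j)}=x_0'\hat\beta+\nu_j\{a_j\hat z_j+(1-a_j)\hat z_{\rm n}\},\qquad 0\le1-\nu_j\le C/k_*.$$
For $\hat\theta_\pi$, we have $a_j=1$ and $\omega_j=1_{(\hat\gamma_\pi=j)}$. For $\tilde\theta_\pi$, we have $a_j=k_j/(k_j+k_{\rm n})\ge c$ and $\omega_j=\hat q_j$. Define $r_j$ by
$$\hat\theta_{(j)}-\theta=\xi+M_j+r_j,\qquad \xi=a_i\bar\epsilon_i+(1-a_i)\bar\epsilon_{\rm n},\qquad M_j=a_is_iU-a_js_jD_j.$$
Then $M_i=0$. The second moment of $\xi$ is $\tau^2/k_i$ for $\hat\theta_\pi$ and $\tau^2/(k_i+k_{\rm n})$ for $\tilde\theta_\pi$. Both have order $1/k_*$.

The vector $x_0-a_j\bar x_j-(1-a_j)\bar x_{\rm n}$ has first coordinate zero, so
$$|r_j|\le C|\hat\beta_1-\beta_1|+C(|\hat z_j|+|\hat z_{\rm n}|)/k_*.$$
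By (S5),
$${\rm E}_i\max_jr_j^2\le C\{(mk_*)^{-1}+k_*^{-2}\log m\}=o(1/k_*).$$
Also $M_j^2\le2s^2(X^2+D_j^2)$. Jensen's inequality and Lemma S3(c) now show that the prediction error equals
$$\xi+Y+r,\qquad Y=1_G\sum_{j\in J}\omega_jM_j,\qquad {\rm E}_ir^2=o(1/k_*)+O(s^3e^{-cK}).\tag{S10}$$

*Proof of Theorem 5.* Take $a_j=k_j/(k_j+k_{\rm n})$. Let $q_j$, $\theta_{(j)}$ and $Y^*$ be the quantities belonging to $\theta^*$, and put $W=\sum_ip_i{\rm E}_i\sum_jq_jM_j^2$. Decomposing the posterior variance of $\theta$ according to $\gamma$ gives
$$V^*=\sum_i\frac{p_i\tau^2}{k_i+k_{\rm n}+\tau^2/\sigma^2}+\frac12{\rm E}\sum_jq_j(\theta_{(j)}-\theta_{(\gamma)})^2.$$
Since $\theta_{(j)}-\theta_{(i)}=M_j+r_j-r_i$, it follows that $V^*\ge c(k_*^{-1}+W)$.

We claim that $W\ge cs^2R^*$. Use the prior $p$ in $T_j^0$, $\mathcal E_0$ and $\Gamma$. On $G$, Lemma S3(a) gives
$$q_j=\{1+o(1)\}w_j,\qquad w_j=\frac{e^{T_j^0}}{1+\sum_{l\in J}e^{T_l^0}},\qquad j\in J.\tag{S11}$$
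Condition on $\mathcal F$, with $X^2\le K$, and on all the $|D_l|$. This fixes $J$, the $w_j$ and the event $\mathcal E_0$. By Lemma S3(b), each $j\in J$ has $UD_j\le0$ with conditional probability at least $1/3$, and then $|M_j|\ge cs|U|$. On $\mathcal E_0$ we have $\sum_{j\in J}w_j\ge1/2$. Apply (S8), and remove the restrictions to $\Omega$ and $\{X^2\le K\}$ as in Section S.3. This gives
$${\rm E}_i\sum_jq_jM_j^2\ge cs^2{\rm E}_i\{U^2\Gamma(U^2)\}-Cs^3e^{-cK}\ge cs^2\Psi_i(p).$$
The last step uses (S9) and the nonnegative correlation of two increasing functions of $U^2$. The claim follows from Theorem 3.

In particular, (S9) shows that the remainder in (S10) has ${\rm E}r^2=o(V^*)$. Since $V(\tilde\theta_\pi)=V^*+{\rm E}(\tilde\theta_\pi-\theta^*)^2$, it remains to prove ${\rm E}(Y-Y^*)^2=o(V^*)$.

In case (i), (S11) and its analogue for $\hat q$ give $\hat q_j=\{1+o(1)\}q_j$ on $G$, for $j\in J$. Hence
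$$(Y-Y^*)^2\le o(1)\Big(\sum_jq_j|M_j|\Big)^2\le o(1)\sum_jq_jM_j^2,$$
whose expectation is $o(W)=o(V^*)$.

In case (ii), choose $K$ so that also $K^{3/2}=o(m\wedge s^{-1})$. If $i\notin F$, the preceding bound holds on $\{J\cap F=\emptyset\}$. The complementary event has probability $O(s\sqrt K)$, and $(Y-Y^*)^2\le Cs^2K$ always. If $i\in F$, then Jensen's inequality, Lemma S3(a) and (S1) give
$${\rm E}_iY^2\le Cs^2K\sum_{j\ne i}{\rm E}_i[e^{T_j^0};U^2\le K]\le Cs^3K^{3/2}\sum_{j\ne i}e^{\ell_{ij}}\le Cs^3K^{3/2},$$
and the same holds for $Y^*$. The additional contribution is therefore $O(s^3K^{3/2})=o\{s^2(1\wedge ms)\}$. This is $o(V^*)$, by the claim and Theorem 4(II). $\square$

*Proof of Theorem 6.* Write $(\psi,H,\mathcal H)$ for the functions with $l=1$ in the case of $\hat\theta_\pi$, and with $l=2$ in the case of $\tilde\theta_\pi$. We first record that
$$ce^{-C|\ell|}\le H(\ell)\le C(1+\ell_+)^{3/2},\qquad \sup_\ell\Big|\frac{H(\ell+x)}{H(\ell)}-1\Big|\to0\quad\text{as }x\to0.\tag{S12}$$
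The upper bound uses $\psi(x)\le1\wedge e^x$. For the lower bound, restrict the integral to $|v|\le1$ and $u^2\ge4+2|\ell|$. For $\psi_2$, the limit follows from $\psi_2(t+x)\le e^x\psi_2(t)$, $x\ge0$. For $\psi_1$, we have $H(\ell)={\rm E}h(U^2)$ with
$$h(t)=2t_+(t+2\ell)_+^{1/2}+\tfrac23(t+2\ell)_+^{3/2}.$$
Then $H(\ell)\le H(\ell+x)\le{\rm E}h(U^2+2x)$ for $x\ge0$, and Lemma S1 applies.

By A7, $s\asymp k_{\rm n}^{-1/2}$, so we may choose $K$ with $msK^{3/2}\to0$. By (S1),
$${\rm E}_i(|J|\mid\mathcal F)\le Cms\sqrt K=o(1).\tag{S13}$$
Passing to subsequences, we may assume that $k_{\rm n}/k_*$ is bounded away from zero or tends to zero.

In the first case, $s^2=O(1/k_*)$. Both ${\rm E}_iY^2$ and $\mathcal H(\pi)$ are $O(ms^3K^{3/2})=o(1/k_*)$, so the result follows from (S10).

In the second case, put $s_0=\tau k_{\rm n}^{-1/2}$. Then $s_j$ and $a_js_j$ both equal $s_0\{1+O(k_{\rm n}/k_*)\}$, and $\ell_{ij}=\log(\pi_j/\pi_i)+o(1)$. Let
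$$Y_0=s_01_G\sum_{j\in J}\omega_j(U-D_j).$$
By (S13), ${\rm E}_i(Y-Y_0)^2\le C(k_{\rm n}/k_*)^2ms^3K^{3/2}=o(1/k_*)$.

On $G$, Lemma S3(a) gives $\omega_j\le\psi(T_j^0+2\delta')$ for $j\in J$. If $J=\{j\}$, it also gives $\omega_j\ge\{1-o(1)\}\psi(T_j^0-2\delta')$. Put $f_j^\pm=\psi^2(T_j^0\pm2\delta')(U-D_j)^2$. Then
$$\{1-o(1)\}1_G\sum_{j\ne i}1_{(J=\{j\})}f_j^-\ \le\ \frac{Y_0^2}{s_0^2}\ \le\ 1_{(X^2\le K)}\sum_{j\in J}(1+|J\setminus\{j\}|)f_j^+.$$
On the left, replacing $G$ by $\{X^2\le K\}$ changes the expectation by at most $CK\,{\rm P}_i(\Omega^c)$. Given $\mathcal F$, the variable $|J\setminus\{j\}|$ is independent of $D_j$ and has mean $o(1)$, by (S13). Integrate over $D_j$ using Lemma S3(b). The restrictions $X^2\le K$ and $v^2\le16C_0K$ can then be removed by the two integral bounds in the proof of Lemma S3(c), because $\psi(x)\le1\wedge e^x$. The resulting lower and upper bounds for ${\rm E}_iY_0^2$ are
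$$\{1+o(1)\}s_0^3\,{\rm E}g(\alpha)\sum_{j\ne i}H(\ell_{ij}\mp2\delta')+O(s^3e^{-cK}).$$
By (S12), the additive error is negligible, and
$${\rm E}_iY_0^2\sim s_0^3\,{\rm E}g(\alpha)\sum_{j\ne i}H\{\log(\pi_j/\pi_i)\}.$$

Finally, $\xi$ is $\mathcal F$-measurable, and $Y_0=0$ when $J$ is empty. By (S13),
$$|{\rm E}_i\xi Y_0|^2\le{\rm E}_i[\xi^2;J\ne\emptyset]\,{\rm E}_iY_0^2=o({\rm E}_i\xi^2\,{\rm E}_iY_0^2).$$
Both $r$ and $Y-Y_0$ have second moments $o({\rm E}_i\xi^2+{\rm E}_iY_0^2)$. The conditional MSPE is therefore asymptotic to ${\rm E}_i\xi^2+{\rm E}_iY_0^2$, uniformly in $i$. Averaging over $i$ proves both formulas. Taking $\pi=p$ and the true parameters gives $V^*$. $\square$
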